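# Open-Set Heterogeneous Domain Adaptation: A Short Proof of the Learning Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Open-set heterogeneous domain adaptation (OSHeDA) transfers a classifier to a target domain that has a different feature space and additional classes. Pham et al. (2024) bound the target error in this setting by the source error, an open-set difference and two Jensen–Shannon (JS) divergences. Their proof passes through total variation, Pinsker's inequality and a chain inequality for the JS divergence. We prove the same bound, with the same constants, using none of these. The argument consists of one cancellation and one pointwise inequality, which needs only the concavity of the logarithm and $\cosh x\le e^{x^2/2}$. It also shows that each divergence can be replaced by the adversarial objective of one explicit logistic discriminator. Adding a short symmetrization argument and Natarajan's lemma gives the finite-sample bound with pseudo-labels.

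## 1 Introduction

Learning bounds for domain adaptation identify what a model must control in order to perform well away from its training distribution. In OSHeDA the two domains share neither a feature space nor a label space. The main result for this setting, Theorem 1 of Pham et al. (2024), shows that three quantities suffice: the source error, the open-set difference, and the distance between the domains on the known classes.

The original proof has three stages. It first bounds a change in error by total variation, applies Pinsker's inequality twice, and merges the results by Cauchy–Schwarz. It then derives a chain inequality for the JS divergence from the chain rule for the Kullback–Leibler (KL) divergence. Finally, it decomposes two target errors into known and unknown parts and estimates the unknown part using both earlier stages.

Two observations shorten this argument. Subtracting the loss against the label "unknown" removes the unknown class exactly, so its error need not be estimated. Moreover, a loss whose mean differs between two domains can itself be used to discriminate between them, and this bounds their JS divergence from below directly.

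Our contributions are the following:

- We give a self-contained proof of Theorem 1 of Pham et al. at full strength. It consists of Lemma 1 and the first proof in Appendix A.2. It also yields their lower bound and a sharper discriminator form of the theorem.
- We derive their finite-sample Theorem 2 with explicit constants, avoiding an invalid triangle inequality in its original proof. We spell out two conventions that this theorem needs and show that it fails without them.

## 2 Related Works

We know of no proof of the OSHeDA bound other than the original one. The ingredients used here have precedents, listed below. Our contribution is the short proof assembled from them.

**Open-Set Risk Decompositions.** Fang et al. (2020) introduced the open-set difference and proved a bound of the same shape using the discrepancy distance. Our cancellation, Eq. (3), is the risk identity of Shu et al. (2023, Theorem 1). That identity extends work of Zhang et al. (2020) and parallels the estimators of positive-unlabeled learning (Kiryo et al. 2017).

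**JS Divergence Bounds.** Shui et al. (2020) developed adaptation bounds based on the JS divergence. The inequality in our Lemma 1 is known and is also Lemma 1 of Pham et al. Besides their route through Pinsker's inequality, it can be reached through total variation and triangular discrimination (Topsøe 2000). It also follows from Hoeffding's lemma and two changes of measure (Jose and Simeone 2020). The proof given here uses no intermediate divergence and does not need Hoeffding's lemma.

**Variational Arguments.** Goodfellow et al. (2014) expressed the JS divergence as the optimal value of a discrimination problem. Wang and Mao (2024) use a rescaled loss as the test function in variational formulas for $f$-divergences. Closest to our proof of Lemma 1 is the Donsker–Varadhan argument of Steinke and Zakynthinou (2020). We specialize it to one fair bit, the domain label, where it reduces to concavity at two points.

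## 3 Problem Formulation

**Notations.** Logarithms are natural. Using base 2 enlarges the divergences, so the learning bounds remain valid in that base. For probability measures $P,Q$ on one space, put $M=(P+Q)/2$, $p=dP/dM$ and $q=dQ/dM$. Then $p+q=2$ and

$$
\mathcal D_{JS}(P\parallel Q)=\mathbb E_M\Big[\frac p2\log p+\frac q2\log q\Big],\qquad 0\log 0=0 .
$$

All maps and suprema are assumed measurable.

**OSHeDA Setup.** The source distribution $P_s$ lives on $\mathcal X^s\times\mathcal Y^s$ and the target distribution $P_t$ on $\mathcal X^t\times\mathcal Y^t$. The label sets are finite. As in the proofs of Pham et al., all new classes carry a single label, so $\mathcal Y^t=\mathcal Y^s\cup\{unk\}$.

Let $\lambda=P_t(Y\in\mathcal Y^s)$. Conditioning $P_t$ on $Y\in\mathcal Y^s$ gives $P_{t,k}$, and conditioning on $Y=unk$ gives $P_{t,u}$. If $\lambda\in\{0,1\}$, terms with coefficient zero are omitted. For $j\in\{s,t\}$, the distribution $P_j^u$ is $P_j$ with every label overwritten by $unk$.

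**Representation learning.** Maps $f_s\in\mathcal F_s$ and $f_t\in\mathcal F_t$ send the two feature spaces into one space $\mathcal Z$. A classifier $h\in\mathcal H$ maps $\mathcal Z$ to the probability simplex $\Delta(\mathcal Y^t)$. For a loss $L$, the error is $\mathrm E(P,h\circ f)=\mathbb E_P[L(h(f(X)),Y)]$.

Set $Z=f_s(X_s)$ in the source domain and $Z=f_t(X_t)$ in the target domain. We write $\mathbb E_s,\mathbb E_t,\mathbb E_{t,k},\mathbb E_{t,u}$ for expectations under the induced laws of $(Z,Y)$. With

$$
\ell(z,y)=L(h(z),y),\qquad u(z)=L(h(z),unk),
$$

we have $\mathrm E(P_j,h\circ f_j)=\mathbb E_j\ell$ and $\mathrm E(P_j^u,h\circ f_j)=\mathbb E_ju$.

## 4 Theoretical Analysis

The theorems and the proposition keep their numbers from Pham et al. Their proofs are in Appendix A.

### 4.1 Learning bounds for OSHeDA (infinite case)

**Assumption 1 (Bounded loss).** The loss takes values in $[0,C]$ for some $C>0$.

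We abbreviate the marginal and joint divergences as

$$
J_Z=\mathcal D_{JS}\big(P_s(Z)\parallel P_{t,k}(Z)\big),\qquad
J_{ZY}=\mathcal D_{JS}\big(P_s(Z,Y)\parallel P_{t,k}(Z,Y)\big).
$$

**Theorem 1.** *Under Assumption 1, every $h\in\mathcal H$, $f_s\in\mathcal F_s$, $f_t\in\mathcal F_t$ satisfy*

$$
\mathrm E(P_t,h\circ f_t)\le
\underbrace{\lambda\,\mathrm E(P_s,h\circ f_s)}_{\text{source error}}
+\underbrace{\mathrm E(P_t^u,h\circ f_t)-\lambda\,\mathrm E(P_s^u,h\circ f_s)}_{\text{open-set difference}}
+\underbrace{\sqrt2\,\lambda C\big(\sqrt{J_Z}+\sqrt{J_{ZY}}\big)}_{\text{domain distance}} .
$$

**Remark 1.** The proof gives a sharper statement. Consider the adversarial objective

$$
V(D)=\tfrac12\mathbb E_P\log(2D)+\tfrac12\mathbb E_Q\log\big(2(1-D)\big).
$$

Take $v$ and $\tau$ from the proof of Lemma 1 and let $D=1/(1+e^{-2v})$. Then $V(D)=\tau^2-\mathbb E_M\log\cosh v$, so integrating Eq. (2) gives

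$$
\tau^2/2\le V(D)\le\mathcal D_{JS}(P\parallel Q).
$$

Hence $J_Z$ and $J_{ZY}$ may each be replaced by the objective of one logistic discriminator, whose only input is $u$ or $\ell$, respectively.

**Remark 2.** Neither coefficient in the domain distance can be lowered. Take one known class, $\mathcal Z=\{0,1\}$, and $C$ times the 0-1 loss. Let $h$ predict $unk$ exactly at $z=1$. For $0<r<1$, set $P_s(Z=1)=(1-r)/2$ and $P_{t,k}(Z=1)=(1+r)/2$. By Eq. (3), the target error exceeds the source error plus the open-set difference by $2\lambda Cr$. As $r\to0$ we have $J_Z=J_{ZY}=r^2/2+O(r^4)$, so the domain distance is $2\lambda Cr(1+o(1))$.

The same lemma gives the companion lower bound.

**Proposition 1.** *Under Assumption 1, every $h,f_s,f_t$ satisfy*

$$
\begin{aligned}
\mathrm E(P_t,h\circ f_t)\ge{}&\lambda\,\mathrm E(P_{t,k},h\circ f_t)+(1-\lambda)\,\mathrm E(P_s^u,h\circ f_s)\\
&-\sqrt2\,(1-\lambda)\,C\,\mathcal D_{JS}\big(P_s(Z)\parallel P_{t,u}(Z)\big)^{1/2}.
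\end{aligned}
$$

### 4.2 Learning bound for OSHeDA (finite case)

Let $g$ assign pseudo-labels in $\mathcal Y^t$ to points of $\mathcal Z$, possibly at random. Write $Q_g$ for the law of $(Z,g(Z))$ when $Z\sim P_{t,k}(Z)$. The pseudo-labeled domain distance and the pseudo-label noise are

$$
J_g=\mathcal D_{JS}\big(P_s(Z,Y)\parallel Q_g\big),\qquad
\mathrm N(P_{t,k},g)=\mathbb E_{t,k}\Big[\mathcal D_{JS}\big(Q_g(\cdot\mid Z)\parallel P_{t,k}(\cdot\mid Z)\big)\Big].
$$

The finite-sample theorem of Pham et al. refers to Natarajan dimensions and to samples from $P_t^u$. We read these as follows.

1. The loss depends on $h(z)$ through its predicted label, as in the corresponding bound of Fang et al. (2020). The numbers $d_s,d_t$ are the Natarajan dimensions of the label-valued classes $\mathcal H\circ\mathcal F_s$ and $\mathcal H\circ\mathcal F_t$.
2. The empirical errors $\widehat{\mathrm E}$ use $n_s$ i.i.d. draws from $P_s$ and $n_t$ i.i.d. draws from $P_t$, with labels overwritten for $P_s^u$ and $P_t^u$.

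**Theorem 2.** *Suppose Assumption 1 and conventions 1 and 2 hold, and let $0<\delta<1$. With probability at least $1-\delta$, all $h,f_s,f_t$ and $g$ satisfy*

$$
\begin{aligned}
\mathrm E(P_t,h\circ f_t)\le{}&\lambda\,\widehat{\mathrm E}(P_s,h\circ f_s)+\widehat{\mathrm E}(P_t^u,h\circ f_t)-\lambda\,\widehat{\mathrm E}(P_s^u,h\circ f_s)\\
&+\sqrt2\,\lambda C\Big(\sqrt{J_Z}+\sqrt{J_g}+\sqrt{\mathrm N(P_{t,k},g)}\Big)+2\lambda C\varepsilon_s+C\varepsilon_t,
\end{aligned}
$$

*where*

$$
\varepsilon_j=\sqrt{\frac{2d_j\log\big(2n_j|\mathcal Y^t|^2\big)+2\log(2/\delta)}{n_j}}\,,\qquad j\in\{s,t\}.
$$

A class with more than one classifier has $d_j\ge1$. In that case

$$
\varepsilon_j=\mathcal O\left(\sqrt{\frac{d_j\log n_j+d_j\log|\mathcal Y^t|+\log(1/\delta)}{n_j}}\right),
$$

which is the rate stated by Pham et al.

**Remark 3.** The original proof introduces $g$ through a triangle inequality for $\mathcal D_{JS}$. That inequality is false. The point masses at $0$ and $1$ have divergence $\log2>0.69$, while each has divergence $\frac34\log\frac43<0.22$ from their average. One could repair the step using the fact that $\sqrt{\mathcal D_{JS}}$ is a metric (Endres and Schindelin 2003). We add two differences of expectations instead, so no metric property is needed.

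**Remark 4.** Theorem 2 is false if either convention is simply dropped (Appendix A.3). If $n_{t_l}$ of the $n_t$ target points are labeled examples drawn from $P_{t,k}$, it holds with the additional term $(1-\lambda)Cn_{t_l}/n_t$. Theorem 1 and Proposition 1 need neither convention.

## 5 Conclusion

The OSHeDA bound follows from an exact cancellation on the unknown class and a two-point concavity inequality. Total variation, Pinsker's inequality and the chain rules can all be removed with no loss in the constants. The shorter proof also shows that, for a given model, only two explicit discriminators matter for the bound.

## A Proofs

### A.1 Additional Lemmas

Since $(2m)!\ge2^m m!$, comparing power series gives

$$
\cosh x\le e^{x^2/2}\qquad(x\in\mathbb R).\tag{1}
$$

**Lemma 1.** *For probability measures $P,Q$ and a function $w$ with values in $[0,C]$,*

$$
|\mathbb E_Pw-\mathbb E_Qw|\le C\sqrt{2\,\mathcal D_{JS}(P\parallel Q)}.
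$$

**Proof of Lemma 1.** Let $\tau=(\mathbb E_Pw-\mathbb E_Qw)/C$ and $v=\tau\,(2w/C-1)$. Then $|v|\le|\tau|$ and $\mathbb E_Pv-\mathbb E_Qv=2\tau^2$. Take $M,p,q$ as in Section 3. The weights $p/2$ and $q/2$ sum to one, so concavity of the logarithm and Eq. (1) give

$$
\frac p2\log\frac{e^{v}}p+\frac q2\log\frac{e^{-v}}q\;\le\;\log\frac{e^v+e^{-v}}2\;\le\;\frac{\tau^2}2 .\tag{2}
$$

(A term of weight zero is read as zero. The first inequality then holds because $e^{\pm v}\le e^v+e^{-v}$.) The integral of the left side against $M$ is $\tau^2-\mathcal D_{JS}(P\parallel Q)$. Hence $\tau^2\le2\,\mathcal D_{JS}(P\parallel Q)$. ∎

The next lemma is needed only for Theorem 2. It is the symmetrization argument of Vapnik and Chervonenkis (1971), in its standard exponential-moment form.

**Lemma 2.** *Let $U_1,\dots,U_n$ be independent. Let $\Phi$ be a class of functions with values in an interval of length $B>0$, having at most $K$ distinct restrictions to any $2n$ points. For $0<\delta<1$, with probability at least $1-\delta$,*

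$$
S:=\sup_{\phi\in\Phi}\frac1n\sum_{i=1}^n\big(\mathbb E\phi(U_i)-\phi(U_i)\big)\le B\sqrt{\frac{2\log(K/\delta)}n}.
$$

**Proof of Lemma 2.** Take an independent copy $(U_i')$ of the sample and independent uniform signs $\sigma_i$. For $\theta>0$,

$$
\begin{aligned}
\mathbb E\,e^{\theta nS}
&\overset{(a)}{\le}\mathbb E\sup_\phi\exp\Big(\theta\sum_i\big(\phi(U_i')-\phi(U_i)\big)\Big)\\
&\overset{(b)}{=}\mathbb E\sup_\phi\exp\Big(\theta\sum_i\sigma_i\big(\phi(U_i')-\phi(U_i)\big)\Big)
\overset{(c)}{\le}K\cosh(\theta B)^n .
\end{aligned}
$$

Step (a) is Jensen's inequality. Step (b) holds because exchanging $U_i$ and $U_i'$ preserves the joint law. For (c), fix both samples, bound the supremum by a sum over at most $K$ restrictions, and average over the signs.

Now apply Eq. (1) and Markov's inequality with $\theta=\epsilon/B^2$. This gives $\Pr(S>\epsilon)\le Ke^{-n\epsilon^2/(2B^2)}$ for every $\epsilon>0$. At the stated threshold the right side equals $\delta$. ∎

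### A.2 Proof of main theorems

**Proof of Theorem 1.** The function $\ell-u$ vanishes when $Y=unk$, so $\mathbb E_t(\ell-u)=\lambda\,\mathbb E_{t,k}(\ell-u)$. That is,

$$
\mathbb E_t\ell=\mathbb E_tu+\lambda\,\mathbb E_{t,k}\ell-\lambda\,\mathbb E_{t,k}u.\tag{3}
$$

Apply Lemma 1 to $\ell$ on $\mathcal Z\times\mathcal Y^t$ and to $u$ on $\mathcal Z$:

$$
\mathbb E_{t,k}\ell\le\mathbb E_s\ell+C\sqrt{2J_{ZY}},\qquad
\mathbb E_{t,k}u\ge\mathbb E_su-C\sqrt{2J_Z}.\tag{4}
$$

Substituting Eq. (4) into Eq. (3) proves the theorem. ∎

**Proof of Proposition 1.** We have $\mathbb E_t\ell=\lambda\,\mathbb E_{t,k}\ell+(1-\lambda)\,\mathbb E_{t,u}u$. Bound the last expectation from below by Lemma 1, applied to $u$ with the measures $P_s(Z)$ and $P_{t,u}(Z)$. ∎

**Proof of Theorem 2.** The laws $P_{t,k}$ and $Q_g$ have the same $Z$-marginal. For each $z$, apply Lemma 1 to $\ell(z,\cdot)$ and the two conditional label distributions. Averaging over $z$ and using concavity of the square root gives

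$$
\mathbb E_{t,k}\ell-\mathbb E_{Q_g}\ell\le C\sqrt{2\,\mathrm N(P_{t,k},g)}.
$$

Lemma 1 also gives $\mathbb E_{Q_g}\ell-\mathbb E_s\ell\le C\sqrt{2J_g}$. Use the sum of these two inequalities in place of the first inequality of Eq. (4). Then Eq. (3) yields, for all $h,f_s,f_t,g$,

$$
\mathbb E_t\ell\le\mathbb E_tu+\lambda\,\mathbb E_s(\ell-u)+\sqrt2\,\lambda C\Big(\sqrt{J_Z}+\sqrt{J_g}+\sqrt{\mathrm N(P_{t,k},g)}\Big).\tag{5}
$$

It remains to replace two expectations by sample means. Natarajan's lemma states that a class of maps from $m$ points to $k$ labels, of Natarajan dimension at most $d$, has at most $m^dk^{2d}$ members (Natarajan 1989; Shalev-Shwartz and Ben-David 2014, Lemma 29.4). Thus $\mathcal H\circ\mathcal F_j$ produces at most $K_j=(2n_j|\mathcal Y^t|^2)^{d_j}$ prediction vectors on $2n_j$ examples. By convention 1, each such vector determines $\ell$ and $u$ on those examples.

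Apply Lemma 2 twice, each time with failure probability $\delta/2$:

- On the source sample, use the functions $\ell-u$, with $B=2C$ and $K=K_s$. Then $\mathbb E_s(\ell-u)$ exceeds its sample mean by at most $2C\varepsilon_s$.
- On the target sample, use the functions $u$, with $B=C$ and $K=K_t$. Then $\mathbb E_tu$ exceeds its sample mean by at most $C\varepsilon_t$.

With probability at least $1-\delta$, both statements hold for all $h,f_s,f_t$. Substituting them into Eq. (5) completes the proof. ∎

### A.3 Proof of Remark 4

Both examples below have $0<\lambda<1$, one known class, fixed maps $f_s,f_t$ with $P_s(Z)=P_{t,k}(Z)$, and $g$ equal to the known label. All three divergence terms therefore vanish, and Eq. (5) is an equality by Eq. (3).

**Convention 1.** Let $Z$ be uniform on $[0,1]$ and independent of $Y$ in both domains, and let $L(\pi,y)=1-\pi_y$. Choose an injection $\eta$ from the finite subsets of $[0,1]$ into $(0,1/10)$. For each finite set $A$, let $h_A$ give $unk$ probability $1-\eta(A)$ on $A$ and $2/3-\eta(A)$ elsewhere.

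Every $h_A$ has $unk$ as its most probable label everywhere. Also, two distinct $h_A$ agree at no point. The Natarajan dimension is therefore at most $1$, whether it is computed from labels or from probability vectors.

Now let $A$ be the set of target sample points. An independent source sample almost surely misses $A$, so the source empirical errors equal their expectations. But $\mathbb E_tu$ exceeds its sample mean by $1/3$ at every sample size. The bound thus fails for large samples.

**Convention 2.** Suppose $n_{t_l}$ of the independent target points come from $P_{t,k}$ and the rest from $P_t$. The expected sample mean of $u$ then falls short of $\mathbb E_tu$ by

$$
\frac{n_{t_l}}{n_t}\big(\mathbb E_tu-\mathbb E_{t,k}u\big)
=\frac{n_{t_l}}{n_t}(1-\lambda)\big(\mathbb E_{t,u}u-\mathbb E_{t,k}u\big)
\le(1-\lambda)C\,\frac{n_{t_l}}{n_t}.
$$

Lemma 2 requires only independence, so the proof of Theorem 2 goes through with this term added.

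Equality holds in the display for a single classifier with $u=0$ on known points and $u=C$ on unknown points. Let the sample sizes grow with $n_{t_l}/n_t>0$ fixed. The sample means then converge to their expectations and $\varepsilon_s,\varepsilon_t\to0$, so the added term cannot be removed. ∎
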